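\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.54cm,bottom=2.54cm,left=3.0cm,right=3.0cm]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fb}{\mathcal{F}^{\mathrm{bwd}}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\given}{\,|\,}

\title{\textbf{Hidden-State Stability in Recurrent Neural Networks:\\
A Last-Visit Proof of\\ Quasi-Reverse-Martingale Convergence}}
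\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hidden state of a recurrent neural network converges almost surely when
its backward drift is summable in mean.  \citet{chang2026} derives this from a
Krickeberg decomposition and the convergence theorem for reverse
supermartingales.  We give a proof that uses only the basic rules of
conditional expectation and dominated convergence.  The limit is written down
in advance, and one computation, at the last visit above a level slightly
higher than that limit, shows that such visits eventually cease.  No martingale
convergence theorem, upcrossing count or approximation argument is needed.
All five parts of Chang's main theorem follow, the moment bound under the
normalisation implicit in its original proof.  The argument also removes the
uniform-integrability hypothesis from the $L^1$ statement and identifies the
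limit as a conditional expectation when the drift is non-zero.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A recurrent neural network (RNN) summarises inputs $x_1,x_2,\ldots\in\R^d$ in a
state $h_t=f_\theta(h_{t-1},x_t)\in\R^p$.  \citet[Theorem~3.2]{chang2026} gives
a criterion for this summary to settle down.  If the backward drifts
$\rho_t=\E[h_t\given h_{t+1},h_{t+2},\ldots]-h_{t+1}$ satisfy
$\sum_t\E\norm{\rho_t}<\infty$, then $h_t$ converges almost surely, and it
converges in $L^1$ if it is also uniformly integrable.  The same theorem bounds
the first moment of $h_t$ and controls the drift through a learned backward
projector.  Our question is: \emph{how much martingale theory does this result
require?}

The available proofs proceed in several stages.  Chang splits each coordinate
into two non-negative processes, following \citet{krickeberg1956} and
\citet{rao1969}, and quotes a convergence theorem for each.  A shorter standard
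route subtracts the accumulated drift and quotes the reverse martingale
convergence theorem.  That theorem is, however, the zero-drift case of the
result to be proved (Section~\ref{sec:linear}), and it contains the difficulty.
Its proof is usually by upcrossings \citep{doob1953,williams1991}, by $L^2$
approximation and a maximal inequality \citep[see][]{ghafari2021}, or by the
level-set method of \citet{andersen1948}.

We treat the drift and the convergence together.  A one-line induction writes
$h_t$ as the conditional expectation of a sequence $Z_t$ that visibly
converges, and this supplies a candidate limit.  Because the filtration
decreases, both the candidate and the event that $h_t$ overshoots it infinitely
often are measurable at \emph{every} time.  On that event we may therefore
replace $h_t$ by $Z_t$, under the expectation, at the last overshoot up to
time~$n$.  Letting $n\to\infty$ shows that the event is null.  The devices come
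from \citet{andersen1948} and from short proofs of the ergodic theorem; our
contribution is to combine them so that the drift needs no estimate and the
existence, finiteness and value of the limit are obtained in one step.

Section~\ref{sec:framework} sets out the scalar result and the network model.
Section~\ref{sec:theory} states the main theorem.
Section~\ref{sec:discussion} compares the argument with earlier ones and gives
detailed attributions.  The two theorems are proved in full in
Appendix~\ref{app:proofs}.

\section{Reverse Quasi-Martingales and RNN Hidden States}
\label{sec:framework}

\subsection{Reverse quasi-martingale theory}

Fix $\sigma$-algebras $\F_1\supseteq\F_2\supseteq\cdots$ on a probability
space, and put $\F_\infty=\bigcap_t\F_t$.  We write $\E[Y;A]$ for
$\E[Y\mathbf 1_A]$.

\begin{definition}[Reverse quasi-martingale]
Let $X_t$ be real, integrable and $\F_t$-measurable for each $t\ge1$.  Its
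\emph{drift} is $d_t:=\E[X_t\given\F_{t+1}]-X_{t+1}$.  We call $(X_t)$ a
\emph{reverse quasi-martingale} if $\sum_t\E\abs{d_t}<\infty$.
\end{definition}

For such a sequence set
\begin{equation}
  Z_t:=X_1-\sum_{s<t}d_s,\qquad
  Z:=X_1-\sum_{s\ge1}d_s,\qquad
  V:=\abs{X_1}+\sum_{s\ge1}\abs{d_s}.
  \label{eq:Z}
\end{equation}
Then $\E V<\infty$, $\abs{Z_t}\le V$ and $Z_t\to Z$ almost surely.

\begin{proposition}[Canonical form with drift]
\label{prop:canonical}
$X_t=\E[Z_t\given\F_t]$ for every $t\ge1$.
\end{proposition}

\begin{proof}
We have $Z_1=X_1$.  If the identity holds at $t$, then, as $d_t$ is
$\F_{t+1}$-measurable, the tower rule gives
$\E[Z_{t+1}\given\F_{t+1}]=\E[X_t\given\F_{t+1}]-d_t=X_{t+1}$.
\end{proof}

\begin{theorem}[Scalar convergence]
\label{thm:scalar}
A reverse quasi-martingale converges almost surely and in $L^1$ to
$X_\infty:=\E[Z\given\F_\infty]$.
\end{theorem}

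\begin{proof}
See Appendix~\ref{app:scalar}.
\end{proof}

\subsection{RNN hidden states and the backward filtration}

Let $h_t=f_\theta(h_{t-1},x_t)$ for $t\ge1$, with $f_\theta$ measurable.  The
basic example is the Elman network
\begin{equation}
  f_\theta(h,x)=\sigma_h(W_hh+W_xx+b),
  \label{eq:elman}
\end{equation}
whose activation $\sigma_h$ is $1$-Lipschitz.  Vectors carry the Euclidean norm
and matrices the operator norm.  The \emph{backward filtration} is
$\Fb_t:=\sigma(h_s:s\ge t)$, with intersection $\Fb_\infty$.  A \emph{backward
projector} is any measurable map $g_\phi:\R^p\to\R^p$; in applications it is
trained to predict $h_t$ from $h_{t+1}$.  Each $h_t$ is taken to be integrable,
as the conditional means below presuppose.

\subsection{The linear case}
\label{sec:linear}

Feed any reverse martingale $(x_t)$ to the linear network $h_t=x_t$, with
$h_0=0$ and $g_\phi=\mathrm{Id}$.  The tower rule gives
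$\E[h_t\given\Fb_{t+1}]=h_{t+1}$, and Jensen's inequality gives
$\E\norm{x_t}\le\E\norm{x_1}$.  Every hypothesis of Section~\ref{sec:theory}
then holds, with zero drift.  For general inputs the main theorem thus includes
the convergence of reverse martingales, which is why we do not quote that
result.

\section{Convergence Theory}
\label{sec:theory}

The notation and the four assumptions are those of \citet{chang2026}.

\begin{definition}[Drifts and projector error]
For $t\ge1$ let
\begin{gather*}
  \rho_t:=\E[h_t\given\Fb_{t+1}]-h_{t+1},\qquad
  r_t^\phi:=g_\phi(h_{t+1})-h_{t+1},\\
  \varepsilon_t:=\E\norm{g_\phi(h_{t+1})-\E[h_t\given h_{t+1}]},
\end{gather*}
and for $T\le\infty$ let $D_T:=\sum_{1\le t<T}\E\norm{r_t^\phi}$.
\end{definition}

\begin{assumption}[Contraction]
\label{ass:contraction}
For some $\rho<1$ and every $x$, the map $f_\theta(\cdot,x)$ is
$\rho$-Lipschitz.  In~\eqref{eq:elman} it suffices that $\norm{W_h}\le\rho$.
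\end{assumption}

\begin{assumption}[Finite first moment]
\label{ass:moment}
$\E\norm{x_1}<\infty$.
\end{assumption}

\begin{assumption}[Backward Markov sufficiency]
\label{ass:markov}
For each $t$, the conditional means $\E[h_t\given\Fb_{t+1}]$ and
$\E[h_t\given h_{t+1}]$ agree almost surely.
\end{assumption}

\begin{assumption}[Backward approximation]
\label{ass:backward}
On a finite horizon $T$, $\varepsilon_t\le\varepsilon<\infty$ for $t<T$.  On
the infinite horizon, $\sum_t\varepsilon_t<\infty$.
\end{assumption}

\begin{remark}[On the constant in the moment bound]
\label{rem:normalisation}
Put $C:=\norm{W_x}\,\E\norm{x_1}+\norm b$.  The original proof of the moment
bound tacitly uses the normalisation
\begin{equation}
  \E\norm{h_0}\le\frac{C}{1-\rho},\qquad
  \E\norm{f_\theta(0,x_t)}\le C\quad(t\ge1).
  \label{eq:normal}
\end{equation}
This holds for~\eqref{eq:elman} when $h_0=0$, $\sigma_h(0)=0$ and
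$\E\norm{x_t}\le\E\norm{x_1}$, for example for a $\tanh$ network started at
zero with identically distributed inputs.  None of these three conventions can
simply be omitted.  Consider $h_t=h_{t-1}/2$ with $h_0=1$; a sigmoid unit with
zero weights and bias; and $h_t=x_t$ with inputs $0,1,1,\ldots$.  Each
satisfies Assumptions~\ref{ass:contraction}--\ref{ass:backward} with
$g_\phi=\mathrm{Id}$, and each has $C=0$ but a non-zero state.  We
use~\eqref{eq:normal} only in part~(i) below.  The bound that holds without it
is~\eqref{eq:moment}.
\end{remark}

\begin{theorem}[Quasi-reverse-martingale convergence]
\label{thm:main}
Let Assumptions~\ref{ass:contraction}--\ref{ass:backward} hold.
\begin{enumerate}[label=(\roman*)]
  \item \emph{Moment control.}  With the normalisation~\eqref{eq:normal},
    $\sup_{t\ge1}\E\norm{h_t}\le C/(1-\rho)<\infty$.
  \item \emph{Almost-sure convergence.}  If $\sum_t\E\norm{\rho_t}<\infty$,
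    then almost surely
    \begin{equation}
      h_t\longrightarrow h_\infty
      :=\E\Bigl[h_1-\sum_{s\ge1}\rho_s\Bigm|\Fb_\infty\Bigr].
      \label{eq:limit}
    \end{equation}
  \item \emph{$L^1$ convergence.}  Under the hypothesis of~(ii) alone,
    $\E\norm{h_t-h_\infty}\to0$.
  \item \emph{Observable sufficient condition.}  If
    $D_\infty+\sum_t\varepsilon_t<\infty$, the conclusions of~(ii) and~(iii)
    hold.
  \item \emph{Finite-horizon approximation.}  For finite $T$,
    \[
      \sum_{t=1}^{T-1}\E\norm{\rho_t}\le D_T+(T-1)\varepsilon<\infty.
    \]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.  Part~(i) is a geometric series, parts~(ii)
and~(iii) are Theorem~\ref{thm:scalar} in each coordinate, and parts~(iv)
and~(v) come from the triangle inequality.
\end{proof}

Theorem~\ref{thm:main} strengthens Chang's statement in two ways: the limit is
explicit, and parts~(iii) and~(iv) do not assume uniform integrability.  In
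particular they cover bounded activations and bounded $(1+\eta)$-th moments,
the two cases singled out there.

\begin{corollary}[Interpretation of the limit]
\label{cor:limit}
If $\sum_t\E\norm{\rho_t}<\infty$, then
\[
  \E\norm{h_\infty-\E[h_1\given\Fb_\infty]}\le\sum_{t\ge1}\E\norm{\rho_t}.
\]
In particular, $h_\infty=\E[h_1\given\Fb_\infty]$ when the drift vanishes.
\end{corollary}

\begin{proof}
By~\eqref{eq:limit} the difference equals $-\E[\sum_t\rho_t\given\Fb_\infty]$.
Apply Jensen's inequality.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The statement of Theorem~\ref{thm:scalar} is classical.  Quasi-martingales were
studied by \citet{fisk1965} and \citet{rao1969}, and their convergence along
decreasing filtrations belongs to the theory of amarts \citep{edgar1976}.
Given Proposition~\ref{prop:canonical}, the theorem is also an instance of the
dominated convergence theorem for conditional expectations of
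\citet{blackwell1962}, often called Hunt's lemma, which is normally deduced
from martingale convergence.  None of these results is used here.

The closest earlier method is that of \citet{andersen1948}, extended to
submartingales by \citet{johansen1966}.  It avoids upcrossings by partitioning
an event according to the time at which a level is passed, and we borrow that
partition.  In its usual form the method proves inequalities at constant
levels, compares them over rational pairs $a<b$ to obtain a limit, and then
identifies that limit.  Our single random level, a conditional expectation plus
a constant, is taken from the short proof of Birkhoff's theorem
\citep[see][]{katok1995}; \citet{keane2006} also use an invariant random level.
Passing to the limit along stopping times is familiar from \citet{austin1974}
and \citet{chacon1974}.  For zero drift our argument is a variant of these.
What we add is the evaluation of the convergent sequence $Z_t$ at the last
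visit, so that the same passage to the limit disposes of the drift.  The
elementary estimates for parts~(i), (iv) and~(v) of Theorem~\ref{thm:main} are
essentially Chang's.

The saving can be seen by writing the other routes out in full.  The textbook
route needs the reverse Doob decomposition, the upcrossing inequality, a union
over rational intervals, and Fatou's lemma to make the limit finite.  It then
needs uniform integrability and Vitali's theorem for $L^1$ convergence.
Carrying the drift through the upcrossing inequality removes only the first of
these steps.  The upcrossing-free treatment of bounded reverse supermartingales
in \citet{ghafari2021} uses the decomposition, an $L^2$ Cauchy argument, a
truncation and a maximal inequality.  Here the corresponding work consists of
Proposition~\ref{prop:canonical} and the three displays
\eqref{eq:visit}--\eqref{eq:L1}.

Two questions lie outside the scope of this paper.
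\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=2pt]
\item \emph{Rates.}  In this generality the drift tail alone cannot bound
  $\E\norm{h_t-h_\infty}$.  Running means of independent fair signs, used as
  inputs in Section~\ref{sec:linear}, have zero drift and do not equal their
  limit.  A rate needs further hypotheses.
\item \emph{Summability.}  Like the original theorem, ours assumes that the
  drift is summable.  It does not determine which trained networks have this
  property.
\end{enumerate}

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:scalar}}
\label{app:scalar}

\paragraph{Step 1: Almost-sure convergence.}
Fix $\gamma>0$, and put
\[
  L:=X_\infty+\gamma,\qquad A:=\{X_t>L\text{ for infinitely many }t\}.
\]
The level $L$ is integrable and $\F_\infty$-measurable.  For each $m$ the event
$A$ is determined by $L$ and $X_m,X_{m+1},\ldots$, so $A\in\F_\infty$.

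Let $\tau_n$ be the last $t\in\{1,\ldots,n\}$ with $X_t>L$.  If there is none,
set $\tau_n:=0$, with the convention $Z_0:=L$.  For $1\le t\le n$ the event
$\{\tau_n=t\}$ is determined by $L$ and $X_t,\ldots,X_n$, so
$A\cap\{\tau_n=t\}\in\F_t$.  By Proposition~\ref{prop:canonical}, $Z_t$ and
$X_t$ have the same integral over this event.  Hence
\begin{equation}
  \E[Z_{\tau_n}-L;\,A]
  =\sum_{t=1}^n\E\bigl[X_t-L;\,A\cap\{\tau_n=t\}\bigr]\ge0.
  \label{eq:visit}
\end{equation}
On $A$ we have $\tau_n\to\infty$, and so $Z_{\tau_n}\to Z$ almost surely on
$A$.  Since $\abs{Z_{\tau_n}-L}\le V+\abs L$, dominated convergence gives
\begin{equation}
  0\le\E[Z-L;\,A]=\E[X_\infty-L;\,A]=-\gamma\,\P(A),
  \label{eq:null}
\end{equation}
where the first equality uses $A\in\F_\infty$.  Thus $\P(A)=0$.  Taking
$\gamma=1,\frac12,\frac13,\ldots$ yields $\limsup_tX_t\le X_\infty$ almost
surely.  The same conclusion for $(-X_t)$ reads $\liminf_tX_t\ge X_\infty$.

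\paragraph{Step 2: $L^1$ convergence.}
Proposition~\ref{prop:canonical} gives $\abs{X_t}\le\E[V\given\F_t]$, and the
event $G_t:=\{\abs{X_t-X_\infty}>1\}$ lies in $\F_t$.  Therefore
\begin{equation}
  \E\abs{X_t-X_\infty}
  \le\E\bigl[\min(1,\abs{X_t-X_\infty})\bigr]
    +\E\bigl[V+\abs{X_\infty};\,G_t\bigr].
  \label{eq:L1}
\end{equation}
By Step~1, $X_t-X_\infty\to0$ and $\mathbf 1_{G_t}\to0$ almost surely.  Both
terms tend to zero by dominated convergence. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\paragraph{Part (i).}
Assumption~\ref{ass:contraction} gives
$\norm{h_t}\le\rho\norm{h_{t-1}}+\norm{f_\theta(0,x_t)}$, and hence
\begin{equation}
  \E\norm{h_t}\le\rho^t\,\E\norm{h_0}
    +\sum_{s=1}^t\rho^{t-s}\,\E\norm{f_\theta(0,x_s)}.
  \label{eq:moment}
\end{equation}
Under~\eqref{eq:normal} the right side is at most
$\{\rho^t+(1-\rho^t)\}\,C/(1-\rho)=C/(1-\rho)$.

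\paragraph{Parts (ii) and (iii).}
With respect to $(\Fb_t)$, the coordinate $h_t^{(j)}$ has drift $\rho_t^{(j)}$,
and $\abs{\rho_t^{(j)}}\le\norm{\rho_t}$.  It is therefore a reverse
quasi-martingale.  By Theorem~\ref{thm:scalar} it converges almost surely and
in $L^1$ to the $j$-th coordinate of~\eqref{eq:limit}.  Both claims follow from
$\norm{h_t-h_\infty}\le\sum_{j=1}^p\abs{h_t^{(j)}-h_\infty^{(j)}}$.

\paragraph{Parts (iv) and (v).}
By Assumption~\ref{ass:markov},
$r_t^\phi-\rho_t=g_\phi(h_{t+1})-\E[h_t\given h_{t+1}]$, whose norm has mean
$\varepsilon_t$.  Thus
\[
  \E\norm{\rho_t}\le\E\norm{r_t^\phi}+\varepsilon_t.
\]
Summing over all $t$ shows that the condition in~(iv) implies the hypothesis
of~(ii).  Summing over $t<T$ gives the inequality in~(v).  Finally, $D_T$ is
finite because $\rho_t$ is integrable and
$\E\norm{r_t^\phi}\le\E\norm{\rho_t}+\varepsilon$ for $t<T$. \hfill$\square$

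\end{document}
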